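\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\sel}{Sel}
\newcommand{\HH}{\mathcal H}

\title{Linearly Convergent Outer Approximation Methods\\
for Variational Inequalities in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a strongly monotone, Lipschitz continuous variational inequality
over the fixed point set $C$ of a cutter in a real Hilbert space. Outer
approximation methods avoid the projection onto $C$, but in general they lose
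the linear rate of the gradient projection method. We prove that a linear rate
can be recovered whenever $C$ is polyhedral and the cutter is boundedly linearly
regular. The cutter is a black box and may be discontinuous. Our method needs no
problem constants and stores a fixed number of vectors, whatever the dimension
and the number of constraints. We obtain the same conclusion for finitely many
smooth convex inequalities under Slater's condition, by projecting onto their
linearizations one at a time. Neither result requires stored multipliers, strict
complementarity or linear independence.

\medskip\noindent
\textbf{AMS Subject Classification:} 47H09; 47J20; 47J25; 65K15; 90C25.
\end{abstract}

\section{Introduction}

Throughout, $\HH$ is a real Hilbert space, $C\subseteq\HH$ is nonempty, closed
and convex, and $F\colon\HH\to\HH$ is $L$-Lipschitz continuous and
$\alpha$-strongly monotone. The \emph{variational inequality} VI($F$,$C$) asks
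for $x^*\in C$ such that
\begin{equation}
\langle Fx^*,z-x^*\rangle\ge0\quad\text{for all }z\in C.
\end{equation}
There is exactly one such point. The \emph{gradient projection method}
$x^{k+1}:=P_C(x^k-\lambda Fx^k)$ of Goldstein \cite{Gol} and Levitin and Polyak
\cite{LP} converges to it linearly if $0<\lambda<2\alpha/L^2$.

Often $P_C$ is out of reach and $C$ is known only as the fixed point set of a
cutter $T$ (Definition~\ref{def:cutter}). The \emph{outer approximation method}
then projects onto a half-space:
\begin{equation}\label{eq:oam}
x^{k+1}:=P_{H(x^k)}(x^k-\lambda_kFx^k),\qquad
H(x):=\{z\in\HH\mid\langle z-Tx,x-Tx\rangle\le0\}.
\end{equation}
Methods of this type were introduced by Fukushima \cite{Fuk} for subgradient
projections and extended by Cegielski \textit{et al.} \cite{CGRZ13} to cutters
in Euclidean space. Our starting point is the paper of Gibali, Reich and Zalas
\cite{GRZ}. They related \eqref{eq:oam} to the hybrid steepest descent method
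\cite{Yam} and proved norm convergence in Hilbert space when $\lambda_k\to0$ and
$\sum_k\lambda_k=\infty$; see also \cite{CGRZ19}.

The linear rate does not survive this change, even for the simplest polyhedra.
Take $C=(-\infty,0]^2$ and $Fx=x-(1,1)$, and let $Tx$ be the projection onto the
more distant of the two half-planes which define $C$. Then $H(x^k)$ restricts at
most one coordinate, so $\|x^{k+1}-x^k\|\ge\lambda_k/2$ near $x^*=0$. Hence
$\sum_k\|x^k-x^*\|=\infty$ for all admissible step sizes. We ask whether every
method which calls only $F$ and $T$, and which keeps only a few vectors, must
give up the linear rate.

The rates known for such methods are sublinear. Pang \cite{Pang} obtained the
error $O(k^{-1/2})$ for a generalization of Haugazeau's method under linear
regularity, together with a lower bound for a related class of methods when the
number of constraints is large. Barros \textit{et al.} \cite{BGBS} recently
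proved the same rate for Halpern's iteration with projection-type operators.

Faster methods use more information or more memory. Dykstra's algorithm is
linearly convergent on polyhedra, as Deutsch and Hundal \cite{DH} showed, but it
addresses the constraints individually and stores a dual variable for each of
them. Slavakis and Yamada \cite{SY} gave a hybrid steepest descent method with
constant steps, for affine operators $T$. Zhang and Sra \cite{ZS} and Lin and
Zhang \cite{LZ} proved linear convergence of bundle methods for piecewise smooth
minimization, when the bundle is at least as large as the number of pieces.

The work closest to ours in spirit is that of Davis and Jiang \cite{DJ} on
nonsmooth minimization. With a few stored vectors, their method reaches accuracy
$\varepsilon$ in $O(\log^3(1/\varepsilon))$ steps near a solution. It uses
function values, which a variational inequality does not have, and it needs a
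nondegeneracy assumption such as strict complementarity.

In this paper we show that the linear rate need not be given up. Our main result
(Theorem~\ref{th:main}) provides methods without parameters, which store a fixed
number of vectors and scalars and whose error after $k$ evaluations is at most
$c\varrho^k$, with $\varrho<1$, in each of the following cases:
\begin{enumerate}[(a)]
\item $C$ is polyhedral and is accessible only through an arbitrary boundedly
linearly regular cutter;
\item $C$ is given by finitely many smooth convex inequalities which satisfy
Slater's condition and can be evaluated one at a time.
\end{enumerate}
The operator $F$ need not be a gradient or be differentiable, and the solution
may be degenerate. In case (a) we also prove a nonasymptotic bound which does
not involve the dimension (Theorem~\ref{th:poly}). This case includes the
polyhedral problems tested in \cite{GRZ}, as well as problems in which nobody
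knows the inequalities defining $C$. To our knowledge, linear convergence with
fixed storage was not known in either case.

Several ingredients are classical. Geometrically decreasing steps under a
sharpness condition are analyzed by Goffin \cite{Gof}, and the face exposed by
$-Fx^*$ is studied by Burke and Mor\'e \cite{BM}. Separate treatment of the
normal and tangential directions is also the basis of \cite{DJ}. In case (b) we
linearize the constraints as in Pshenichnyj's method \cite{Psh} and apply
Richardson extrapolation (compare with Bach \cite{Bach}) to Halpern's iteration
\cite{Hal,Bau}. For linear equations, Malitsky \cite{Mal} observed that an
average of primal iterates can replace the multipliers.

Section~\ref{sec:prelim} collects the tools. Sections~\ref{sec:poly} and
\ref{sec:smooth} treat cases (a) and (b) with suitably chosen parameters. In
Section~\ref{sec:free} we remove the parameters and give examples.

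\section{Preliminaries}\label{sec:prelim}

We write $d(x,C)$ for the distance from $x$ to $C$ and put $g:=Fx^*$. By
expanding the square one sees that, for $0<\lambda\le\alpha/L^2$,
\begin{equation}\label{eq:contr}
\|(x-\lambda Fx)-(y-\lambda Fy)\|\le(1-\alpha\lambda/2)\|x-y\|.
\end{equation}

\subsection{Cutters and regular operators}

\begin{definition}[\cite{Ceg,BNP}]\label{def:cutter}
Let $T\colon\HH\to\HH$ satisfy $\fix T=C$. We call $T$
\begin{enumerate}[(i)]
\item a \emph{cutter} if $\langle z-Tx,x-Tx\rangle\le0$ for all $x\in\HH$ and
$z\in C$;
\item \emph{boundedly regular} if $\|x^k-Tx^k\|\to0$ implies $d(x^k,C)\to0$ for
every bounded sequence $\{x^k\}$;
\item \emph{boundedly linearly regular} if for every ball there is $\kappa\ge1$
such that $d(x,C)\le\kappa\|x-Tx\|$ on that ball.
\end{enumerate}
\end{definition}

For a cutter we have $C\subseteq H(x)$ and $Tx=P_{H(x)}x$. In particular,
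$\|x-Tx\|\le d(x,C)$.

\subsection{Polyhedral sets}

We call $C$ \emph{polyhedral} if
\begin{equation}\label{eq:C}
C=\{x\in A\mid s_i(x):=\beta_i-\langle c_i,x\rangle\ge0,\ i\in I\},
\qquad I:=\{1,\dots,m\},
\end{equation}
where $\|c_i\|=1$ and $A$ is a translate of a closed linear subspace $A_0$. Both
the dimension and the codimension of $A_0$ may be infinite.

\begin{lemma}[Hoffman's bound]\label{lem:hoffman}
Given a closed linear subspace $A_0$ and vectors $c_1,\dots,c_m$, there is
$\gamma\ge1$ with the following property. Let $Z\ne\emptyset$ consist of the
points of a translate $A'$ of $A_0$ which satisfy finitely many inequalities of
the form $\pm\langle c_i,x\rangle\le b$. Then for every $x\in\HH$, the distance
$d(x,Z)$ is at most $\gamma$ times the maximum of $d(x,A')$ and the violations
of these inequalities at $x$.
\end{lemma}

\begin{proof}
Apply \cite[Theorem 2.200]{BS}, with the orthogonal projection onto $A_0^\perp$
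as the linear operator, to each of the finitely many choices of indices and
signs.
\end{proof}

\begin{lemma}\label{lem:face}
Let $C$ be given by \eqref{eq:C} and let
$\Phi:=\{z\in C\mid\langle g,z-x^*\rangle=0\}$. There are $I_+\subseteq I$ and
$\sigma\in(0,1]$ such that:
\begin{enumerate}[(i)]
\item $\Phi=\{z\in C\mid s_i(z)=0,\ i\in I_+\}$, and $g$ is orthogonal to
$\{h\in A_0\mid\langle c_i,h\rangle=0,\ i\in I_+\}$;
\item $\langle g,x-x^*\rangle\ge\sigma d(x,\Phi)-(1+\|g\|)\,d(x,C)$ for all
$x\in\HH$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Farkas' lemma in $A_0$, there are a set $I_+$ of constraints active at $x^*$
and numbers $\mu_i>0$ such that $g+\sum_{i\in I_+}\mu_ic_i\in A_0^\perp$. Hence
$\langle g,z-x^*\rangle=\sum_{i\in I_+}\mu_is_i(z)$ for $z\in C$, and (i)
follows. Put $\sigma:=\min\{1,\min_{i\in I_+}\mu_i/\gamma\}$. By
Lemma~\ref{lem:hoffman}, $\langle g,z-x^*\rangle\ge\sigma d(z,\Phi)$ for
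$z\in C$. Taking $z=P_Cx$, we obtain (ii).
\end{proof}

\subsection{Outer approximation method}

\begin{theorem}\label{th:GRZ}
Let $T$ be a boundedly regular cutter with $\fix T=C$. Then the sequence
\eqref{eq:oam} with $\lambda_k=1/(k+1)$ converges in norm to $x^*$.
\end{theorem}

\begin{proof}
This is \cite[Theorem 3.1]{GRZ} with $T_k=T$ and $\alpha_k=1$.
\end{proof}

\section{VIs over a polyhedral fixed point set}\label{sec:poly}

We need a way of choosing among approximate solutions in the absence of an
objective function. For a weight $\pi>0$, write $v\preceq u$ if
\begin{equation}\label{eq:compare}
\tfrac12\langle Fu+Fv,v-u\rangle+\pi\|v-Tv\|-\pi\|u-Tu\|\le0.
\end{equation}
The left-hand side is antisymmetric, so any two points are comparable. Given
$u_1,\dots,u_l$, start with $v:=u_1$ and, for $i=2,\dots,l$, replace $v$ by
$u_i$ if $u_i\preceq v$. We denote the final point by $\sel_\pi(u_1,\dots,u_l)$.
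The points can be processed as they are produced, so the list is never stored.

Fix a starting point $x^0$ and put
\[
R:=\|x^0-x^*\|+2+4\|g\|/\alpha.
\]
Let $\kappa$ be a constant of linear regularity of $T$ on the closed ball
$B(x^*,R)$. For the set \eqref{eq:C}, let $s\in(0,1]$ be a lower bound for the
nonzero slacks $s_i(x^*)$. By the \emph{data} we mean the numbers
\[
m,\quad\gamma,\quad\kappa,\quad L,\quad1/\alpha,\quad1/\sigma,\quad1/s,\quad
\|g\|,\quad\|x^0-x^*\|.
\]

\begin{theorem}\label{th:poly}
Let $T$ be a boundedly linearly regular cutter such that $C=\fix T$ is
polyhedral. For integers $M\ge2$ and $n\ge1$, put $\delta:=4^{-n}$ and consider
the following method.

\smallskip\noindent\textbf{Phase 1.} Run \eqref{eq:oam} from $x^0$ with
$\lambda_k:=2^{-\lfloor k/M^2\rfloor}/M$ and set $w:=x^{6M^3n}$.

\smallskip\noindent\textbf{Phase 2.} For each $l=1,\dots,M$, put
$\tau:=\delta^{2l}$ and let $Vh$ be whichever of the two points
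\begin{equation}\label{eq:V}
V_+h:=\frac{T(w+\tau h)-w}{\tau},\qquad V_-h:=\frac{w-T(w-\tau h)}{\tau}
\end{equation}
is farther from $h$, ties being broken arbitrarily. Starting from
$h^0:=b^{-1}:=0$, compute
\begin{equation}\label{eq:slide}
b^j:=h^j-\tfrac1MF(w+h^j),\qquad h^{j+1}:=V^M(h^j+b^j-b^{j-1}),
\end{equation}
where $V^M$ is the $M$-fold iterate of $V$, and set $u_l:=w+h^{M^2n}$.

\smallskip\noindent\textbf{Phase 3.} Return $u:=\sel_M(u_1,\dots,u_M)$.

\smallskip
The method stores a fixed number of vectors and makes at most $9M^4n$
evaluations of $F$ and $T$. Moreover, there is $M_0$, bounded by a universal
polynomial in the data, such that
\[
\|u-x^*\|\le2^{-n/4}\quad\text{whenever }M\ge M_0\text{ and }n\ge M^2.
\]
\end{theorem}

Thus accuracy $\varepsilon$ costs $O(M_0^6+M_0^4\log(1/\varepsilon))$
evaluations. We explain the three phases here and give the proof in
Subsection~\ref{sec:poly:conv}.

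The steps of Phase 1 are summable, so its iterates do not in general converge to
$x^*$. They do approach the face $\Phi$ at a linear rate. The single point $w$
then takes the place of a list of active constraints.

Magnified by $1/\tau$, the set $C-w$ looks like a cone. The operator $V_+$ is a
cutter for the magnified set and $V_-$ is a cutter for its mirror image. A
convex cone meets its mirror image in a subspace $E$, and a half-space
containing $E$ has its normal in $E^\perp$. For this reason $V^M$ approximates
the \emph{metric} projection onto $E$, however irregular $T$ may be. Iteration
\eqref{eq:slide} imitates the gradient projection method on $w+E$. It reuses the
previous correction $h^j-b^{j-1}$, so the number of cuts per step need not grow
with the accuracy.

A constraint whose slack at $w$ is comparable to $\tau$ spoils this picture.
This can happen for at most $m$ of the $M$ magnifications, and Phase 3 deals
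with the resulting errors.

\subsection{Convergence analysis}\label{sec:poly:conv}

In Lemmas~\ref{lem:phase1}--\ref{lem:phase2} we assume that $n\ge M^2$ and that
$M$ is large. Every requirement on $M$ is met once $M$ exceeds a polynomial in
the data. Since $\delta\le4^{-M^2}$, this also covers the requirements that
$\delta$ be small.

\begin{lemma}\label{lem:phase1}
Let $r:=\min\{s/2,\sigma/(2L)\}$. Then $\|w-x^*\|\le r$ and
$d(w,\Phi)\le\delta^{2M+1}$.
\end{lemma}

\begin{proof}
Put $R_k:=\|x^k-x^*\|$, $D_k:=d(x^k,\Phi)$ and $t_k:=\|x^{k+1}-x^k\|$. Since
$x^*\in H(x^k)$, inequality \eqref{eq:contr} gives
$R_{k+1}\le(1-\alpha\lambda_k/2)R_k+\lambda_k\|g\|$. Hence $R_k\le R$ and
$\|Fx^k\|\le\|g\|+LR$ for all $k$. Since $x^{k+1}\in H(x^k)$, we also have
$d(x^k,C)\le\kappa\|x^k-Tx^k\|\le\kappa t_k$.

Let $z\in\Phi$. As $z\in H(x^k)$, the characterization of the metric projection
yields
\[
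\|x^{k+1}-z\|^2\le\|x^k-z\|^2-t_k^2+2\lambda_k\|Fx^k\|t_k
-2\lambda_k\langle Fx^k,x^k-z\rangle.
\]
We estimate $\langle g,x^k-z\rangle=\langle g,x^k-x^*\rangle$ by
Lemma~\ref{lem:face}(ii). With $K:=\|g\|+LR+(1+\|g\|)\kappa\ge1$, the terms
containing $t_k$ are at most $-t_k^2+2K\lambda_kt_k\le K^2\lambda_k^2$. Therefore
\begin{equation}\label{eq:basic}
\|x^{k+1}-z\|^2\le\|x^k-z\|^2
-2\lambda_k\bigl(\sigma D_k+\langle Fx^k-g,x^k-z\rangle\bigr)+K^2\lambda_k^2.
\end{equation}
For $z=x^*$ this gives $R_{k+1}^2\le(1-2\alpha\lambda_k)R_k^2+K^2\lambda_k/M$.
The first $M^2$ step sizes add up to $M$, so
\[
R_k^2\le R^2e^{-2\alpha M}+\frac{K^2}{2\alpha M}\le r^2
\quad\text{for all }k\ge M^2.
\]

For such $k$ we take $z=P_\Phi x^k$ in \eqref{eq:basic}. As $Lr\le\sigma/2$, we
obtain
\[
D_{k+1}^2\le D_k^2-\sigma\lambda_kD_k+K^2\lambda_k^2.
\]
If $D_k\ge2K^2\lambda_k/\sigma$, then $D_{k+1}\le D_k-\sigma\lambda_k/4$.
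Otherwise $D_{k+1}\le D_k+K\lambda_k\le M\lambda_k$. Applying this to the $M^2$
steps of size $2^{-\ell}/M$, where $\ell\ge1$, we get
\[
D_{(\ell+1)M^2}\le\max\bigl\{D_{\ell M^2}-\sigma M2^{-\ell}/4,\ 2^{-\ell}\bigr\}.
\]
Since $D_{M^2}\le1$ and $\sigma M\ge4$, induction gives
$D_{(\ell+1)M^2}\le2^{-\ell}$. It remains to take $\ell=6Mn-1\ge2n(2M+1)$.
\end{proof}

\begin{lemma}\label{lem:zoom}
Let $\eta:=M^2\delta$. There are $l\in\{1,\dots,M\}$ and a closed linear
subspace $E$ orthogonal to $g$ such that, with $Q:=\id-P_E$, we have
$\|Q(x^*-w)\|\le\eta$, and the corresponding operator $V$ satisfies
\begin{equation}\label{eq:zoom}
\|P_E(V^Mh-h)\|\le\eta,\qquad\|QV^Mh\|\le\frac{\alpha}{16M}\|Qh\|+\eta
\qquad\text{whenever }\|h\|\le5.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: choice of $l$ and $E$.} Let $\bar w:=P_\Phi w$, so that
$\|\bar w-x^*\|\le s/2$. The $M>m$ intervals $(\delta^{2l+1},\delta^{2l-1})$ are
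disjoint. Hence we can choose $l$ so that no slack $s_i(\bar w)$ lies in
$(\tau\delta,\tau/\delta)$. Put
\[
J:=\{i\in I\mid s_i(\bar w)\le\tau\delta\},\qquad
E:=\{h\in A_0\mid\langle c_i,h\rangle=0,\ i\in J\}.
\]
By Lemma~\ref{lem:face}(i), $I_+\subseteq J$ and $g\perp E$. If $s_i(x^*)>0$,
then $s_i(\bar w)\ge s/2>\tau\delta$. Thus every $i\in J$ is active at $x^*$, and
Lemma~\ref{lem:hoffman} gives $d(\bar w,x^*+E)\le\gamma\tau\delta$.

Let $\hat w:=P_{x^*+E}w$ and $p:=(w-\hat w)/\tau$. Since
$\|w-\bar w\|\le\tau\delta$ by Lemma~\ref{lem:phase1}, we have
\[
\|p\|\le2\gamma\delta,\qquad\|\hat w-\bar w\|\le3\gamma\tau\delta.
\]
In particular, $\|Q(x^*-w)\|=\tau\|p\|\le\eta$. Moreover, $\hat w\in A$,
$s_i(\hat w)=0$ for $i\in J$, and $s_i(\hat w)\ge\tau/(2\delta)$ for
$i\notin J$. Consequently,
\begin{equation}\label{eq:disc}
\hat w\pm\tau e\in C\quad\text{for all }e\in E\text{ with }\|e\|\le1/(2\delta).
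\end{equation}

\emph{Step 2: one application of $V$.} Let $\|h\|\le6$. Fix the sign for which
$Vh=V_\pm h$, and put $v:=h-Vh$ and $h':=h\pm p$. Then $\|h'\|\le7$, and $T$
maps $\hat w\pm\tau h'$ to $\hat w\pm\tau(h'-v)$. By \eqref{eq:disc} and the
cutter inequality,
\begin{equation}\label{eq:cut}
\|v\|^2\le\langle v,h'-e\rangle
\quad\text{for all }e\in E\text{ with }\|e\|\le1/(2\delta).
\end{equation}
The choice $e=0$ gives $\|h'-v\|\le\|h'\|$. Minimizing the right-hand side over
$e$ gives $\|P_Ev\|/(2\delta)\le\langle v,h'\rangle-\|v\|^2\le\|h'\|^2/4$. Hence
\begin{equation}\label{eq:tang}
\|Vh\|\le\|h\|+4\gamma\delta,\qquad\|P_E(Vh-h)\|\le25\delta.
\end{equation}
The choice $e=P_Eh'$ gives
\begin{equation}\label{eq:fejer}
\|Q(h'-v)\|^2\le\|Qh'-v\|^2\le\|Qh'\|^2-\|v\|^2.
\end{equation}

Next we bound $\|v\|$ from below. The larger of the distances
$d(\hat w+\tau h,C)$ and $d(\hat w-\tau h,C)$ is at least $\tau d(h,A_0)$, and at
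least $\tau|\langle c_i,h\rangle|$ for each $i\in J$. By
Lemma~\ref{lem:hoffman}, it is at least $\tau\|Qh\|/\gamma$. Both points
$w\pm\tau h$ lie in $B(x^*,R)$, so the definition of $V$ yields
$\kappa\|v\|\ge\|Qh\|/\gamma-\|p\|$. Therefore
\[
\|Qh'\|\le\gamma\kappa\|v\|+2\gamma\|p\|.
\]
If $\|Qh'\|\ge4\gamma\|p\|$, then $\|v\|\ge\|Qh'\|/(2\gamma\kappa)$, and
\eqref{eq:fejer} gives $\|Q(h'-v)\|\le\theta\|Qh'\|$ with
$\theta:=1-1/(8\gamma^2\kappa^2)$. Otherwise \eqref{eq:fejer} gives
$\|Q(h'-v)\|\le4\gamma\|p\|$. In both cases,
\begin{equation}\label{eq:norm}
\|QVh\|\le\theta\|Qh\|+10\gamma^2\delta.
\end{equation}

\emph{Step 3: iteration.} Let $\|h\|\le5$. As $4\gamma M\delta\le1$, inequality
\eqref{eq:tang} shows that $h,Vh,\dots,V^Mh$ have norm at most $6$. Applying
\eqref{eq:tang} and \eqref{eq:norm} $M$ times, we obtain \eqref{eq:zoom},
provided that $M\ge25\gamma^2$ and $\theta^M\le\alpha/(16M)$. The last
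requirement is polynomial, because $\theta^M\le128\gamma^4\kappa^4/M^2$.
\end{proof}

\begin{lemma}\label{lem:phase2}
For the index $l$ of Lemma~\ref{lem:zoom}, we have $\|u_l-x^*\|\le2^{-n}$.
\end{lemma}

\begin{proof}
Put $h^*:=x^*-w$ and $b^*:=h^*-g/M$. Then $\|h^*\|\le1/2$,
$\|b^{-1}-b^*\|\le1$ and $P_Eb^*=P_Eh^*$. By \eqref{eq:contr},
\[
\|b^j-b^*\|\le\Bigl(1-\frac{\alpha}{2M}\Bigr)\|h^j-h^*\|,\qquad j\ge0.
\]
Define
\[
\rho:=1-\frac{\alpha}{4M}\ge\frac12,\qquad
\omega:=\frac{(M^2n+3)\eta}{1-\rho},\qquad e_j:=\rho^j+\omega.
\]
Since $4/\alpha\le M$ and $M^2\le n$, we have
$\omega\le n^2(n^2+3)4^{-n}\le2^{-n-1}\le1/8$.

We claim that $\|h^j-h^*\|\le e_j$ for $0\le j\le M^2n$. This is clear for $j=0$.
Assume that it holds up to some $j<M^2n$. For $i\le j$, the point
$\tilde h^i:=h^i+b^i-b^{i-1}$ satisfies $\|\tilde h^i-h^*\|\le4e_i$. Hence
$\|\tilde h^i\|\le5$ and \eqref{eq:zoom} applies to it. We have
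\[
h^{i+1}-b^i=(V^M\tilde h^i-\tilde h^i)+(h^i-b^{i-1}),\qquad h^0-b^{-1}=0,
\]
so $\|P_E(h^{j+1}-b^j)\|\le(j+1)\eta$. It follows that
\[
\|P_E(h^{j+1}-h^*)\|\le\|b^j-b^*\|+M^2n\eta
\le\Bigl(1-\frac{\alpha}{2M}\Bigr)e_j+M^2n\eta.
\]
On the other hand, since $\|Qh^*\|\le\eta$,
\[
\|Q(h^{j+1}-h^*)\|\le\frac{\alpha}{16M}(4e_j+\eta)+2\eta
\le\frac{\alpha}{4M}e_j+3\eta.
\]
Adding these estimates, we get $\|h^{j+1}-h^*\|\le\rho e_j+(1-\rho)\omega=e_{j+1}$,
which proves the claim. Finally, $\rho^{M^2n}\le\exp(-n)\le2^{-n-1}$.
\end{proof}

The relation $\preceq$ need not be transitive. The next lemma shows that one
comparison can nevertheless lose only a constant factor. Here $T$ is any cutter
with $\fix T=C$, and $C$ need not be polyhedral. Put
\[
\psi(u):=\langle g,u-x^*\rangle+\pi\|u-Tu\|,\qquad
\Delta(u):=|\psi(u)|+\frac{L^2}{\alpha}\|u-x^*\|^2,\qquad
\Gamma:=\frac{11L^2}{\alpha^2}.
\]
Since $\langle g,P_Cu-x^*\rangle\ge0$, we have
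\begin{equation}\label{eq:psi}
\psi(u)\ge\pi\|u-Tu\|-\|g\|\,d(u,C).
\end{equation}

\begin{lemma}\label{lem:sel}
The following statements hold.
\begin{enumerate}[(i)]
\item If $v\preceq u$ and $\Delta(u)\le\alpha/4$, then $\|v-x^*\|\le R$ and
$\psi(v)+\frac\alpha4\|v-u\|^2\le\Delta(u)$.
\item Let $T$ be boundedly linearly regular and let $\pi\ge\kappa\|g\|$. Suppose
that one of the points $u_1,\dots,u_l$ lies within distance $\varepsilon\le1$ of
$x^*$ and that
\[
\varepsilon':=\frac4\alpha\,\Gamma^l
\Bigl(\|g\|+\pi+\frac{L^2}{\alpha}\Bigr)\varepsilon\le1.
\]
Then $\|\sel_\pi(u_1,\dots,u_l)-x^*\|^2\le\varepsilon'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $t:=\|v-u\|$. By strong monotonicity and Lipschitz continuity,
\[
\tfrac12\langle Fu+Fv,v-u\rangle
\ge\langle g,v-u\rangle-L\|u-x^*\|t+\frac\alpha2t^2
\ge\langle g,v-u\rangle+\frac\alpha4t^2-\frac{L^2}{\alpha}\|u-x^*\|^2.
\]
Together with \eqref{eq:compare}, this gives
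$\psi(v)+\frac\alpha4t^2\le\Delta(u)$. As $\alpha\le L$, we have
$\|u-x^*\|\le1$, and so $\psi(v)\ge-\|g\|(1+t)$. Hence
$\frac\alpha4(t^2-1)\le\|g\|(1+t)$, that is, $t\le1+4\|g\|/\alpha$. Thus
$\|v-x^*\|\le R$.

(ii) In the situation of (i), inequality \eqref{eq:psi} now gives $\psi(v)\ge0$.
Hence $|\psi(v)|\le\Delta(u)$ and $t^2\le4\Delta(u)/\alpha$. Using
$\|v-x^*\|^2\le2\|u-x^*\|^2+2t^2$, we conclude that
\begin{equation}\label{eq:loss}
v\preceq u\ \text{ and }\ \Delta(u)\le\alpha/4
\quad\Longrightarrow\quad\Delta(v)\le\Gamma\Delta(u).
\end{equation}
If $\|u_i-x^*\|\le\varepsilon$, then
$\Delta(u_i)\le(\|g\|+\pi+L^2/\alpha)\varepsilon$. The point retained in a
comparison is in relation $\preceq$ with both points compared. At most $l$
applications of \eqref{eq:loss} therefore show that the final point satisfies
$\Delta\le\alpha\varepsilon'/4$, which implies the assertion.
\end{proof}

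\begin{proof}[Proof of Theorem~\ref{th:poly}]
The three phases make at most $12M^3n$, $M^3n(2M+1)$ and $2M$ evaluations,
respectively, and the sum is at most $9M^4n$. The claim about storage is clear
from the description of the method. By Lemma~\ref{lem:phase2}, we may apply
Lemma~\ref{lem:sel}(ii) with $l=\pi=M$ and $\varepsilon=2^{-n}$. If
$M\ge\max\{8,\Gamma,12/\alpha,\kappa\|g\|,L^2/\alpha\}$, then
\[
\varepsilon'\le M^{M+2}2^{-n}\le2^{M^2/2-n}\le2^{-n/2}.
\]
Hence $\|u-x^*\|\le2^{-n/4}$.
\end{proof}

\section{VIs over sublevel sets of smooth functions}\label{sec:smooth}

In this section $C=\{x\mid f_i(x)\le0,\ i\in I\}$, where $I=\{1,\dots,m\}$ and
each $f_i\colon\HH\to\mathbb R$ is convex and differentiable, with $\nabla f_i$
Lipschitz continuous on bounded sets. We assume Slater's condition: there is
$\bar z$ with $f_i(\bar z)<0$ for all $i\in I$. Define
\[
H_i(u):=\{z\mid f_i(u)+\langle\nabla f_i(u),z-u\rangle\le0\}\supseteq C,
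\qquad S_u:=P_{H_m(u)}\cdots P_{H_1(u)}.
\]

\begin{theorem}\label{th:smooth}
Let $\lambda>0$, let $N\ge1$ be an integer and let $x^0=u^0=u^1\in\HH$. Consider
the method
\begin{align}
x^{k+1}&:=S_{u^j}\Bigl(\frac{kx^k+u^j-\lambda Fu^j}{k+1}\Bigr)
&&\text{for }jN\le k<(j+1)N,\ j\ge0,\label{eq:inner}\\
u^{j+1}&:=(j+1)x^{(j+1)N}-jx^{jN}&&\text{for }j\ge1.\label{eq:outer}
\end{align}
There is $\lambda_0>0$ such that for every $\lambda\in(0,\lambda_0]$ and every
sufficiently large $N$, the point $x^*$ has a neighborhood with the following
property. If $u^0$ lies in it, then
\[
\|u^j-x^*\|\le(1-\alpha\lambda/4)^j\quad\text{for all }j\ge1.
\]
\end{theorem}

Each step from $u^j$ to $u^{j+1}$ takes one evaluation of $F$ and $mN$
projections onto half-spaces, which are recomputed when needed. As in
\eqref{eq:oam}, the half-spaces are built at one point and applied to another.
The auxiliary point $x^k$ stays at distance $O(1/k)$ from $x^*$, and this offset
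carries the information usually kept in the multipliers. The extrapolation
\eqref{eq:outer} cancels it.

\subsection{Convergence analysis}

The method commutes with translations, so we assume that $x^*=0$. Let
$I_0:=\{i\mid f_i(0)=0\}$, $c_i(u):=\nabla f_i(u)$ and $a(u):=u-\lambda Fu$. By
Slater's condition, $c_i(0)\ne0$ for $i\in I_0$, and the set of multipliers
\[
\Lambda_1:=\Bigl\{\nu\in\mathbb R_+^{I_0}\Bigm|g+\sum_{i\in I_0}\nu_ic_i(0)=0\Bigr\}
\]
is nonempty and compact. For $\nu\in\Lambda_1$, the operator
$F+\sum_i\nu_i\nabla f_i$ is $\alpha$-strongly monotone and vanishes at $0$. On
the unit ball it has a Lipschitz constant $L'$ which does not depend on $\nu$.
Put $\lambda_0:=\alpha/L'^2$, fix $\lambda\le\lambda_0$ and let
$\Lambda:=\lambda\Lambda_1$. As in \eqref{eq:contr}, with $q:=1-\alpha\lambda/2$,
\begin{equation}\label{eq:lagr}
\Bigl\|a(u)-\sum_{i\in I_0}\mu_ic_i(u)\Bigr\|\le q\|u\|
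\quad\text{for all }\mu\in\Lambda\text{ and }\|u\|\le1.
\end{equation}

Let $\Pi_u$ be the product of the projections onto
$\{z\mid\langle c_i(u),z\rangle\le0\}$, $i\in I_0$, taken in the same order as in
$S_u$; an empty product is $\id$. Define the nonexpansive operators
\[
W_uy:=\Pi_u(y+a(u)),\qquad W_{u,t}y:=tS_u\Bigl(\frac{y+a(u)}{t}\Bigr),\quad t>0.
\]
In terms of $y^k:=kx^k$, the method reads
\begin{equation}\label{eq:y}
y^{k+1}=W_{u^j,k+1}y^k,\qquad u^{j+1}=\frac{y^{(j+1)N}-y^{jN}}{N}.
\end{equation}

\begin{lemma}\label{lem:W}
The set $Y:=\fix W_0$ is nonempty. For every $\bar R>0$ there are $r>0$,
$K\ge1$ and $\theta\in(0,1)$ such that, whenever $\|u\|\le r$ and
$\|y\|\le\bar R$:
\begin{enumerate}[(i)]
\item $\|W_uy-W_0y\|\le K\|u\|$, and $\|W_{u,t}y-W_uy\|\le Kt\|u\|^2$ for all
$t\ge K$;
\item if $y\in Y$, then there is $\tilde y$ with $\|\tilde y-y\|\le K\|u\|$ and
$\|W_u\tilde y-\tilde y\|\le q\|u\|+K\|u\|^2$;
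\item $d(W_0y,Y)\le\theta\,d(y,Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $O$-estimates below hold for small $u$, uniformly in $\|y\|\le\bar R$.

(i) For $i\in I_0$, the unit vector $c_i(u)/\|c_i(u)\|$ is a Lipschitz function
of $u$ near $0$. This gives the first estimate. The point $W_{u,t}y$ is obtained
by projecting $y+a(u)$ successively onto the sets $tH_i(u)$. These sets contain
$0$, so the norm does not increase along the way. For $i\notin I_0$ and small
$u$, the set $H_i(u)$ contains a fixed ball around $0$. For large $t$, the
corresponding projection therefore has no effect. For $i\in I_0$,
\[
tH_i(u)=\{z\mid\langle c_i(u),z\rangle\le t\beta_i(u)\},\qquad
0\le\beta_i(u):=\langle c_i(u),u\rangle-f_i(u)=O(\|u\|^2).
\]
Replacing $t\beta_i(u)$ by $0$ moves the projection by at most
$t\beta_i(u)/\|c_i(u)\|$. The second estimate follows by nonexpansivity.

If $I_0=\emptyset$, then $g=0$, $Y=\HH$ and the remaining claims are immediate
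from \eqref{eq:lagr}. Assume from now on that $I_0\ne\emptyset$.

(ii) Let $B_uz:=(\langle c_i(u),z\rangle)_{i\in I_0}$, and let $G_u$ be the lower
triangular part, including the diagonal, of the Gram matrix $B_uB_u^*$. Then
\[
\langle G_u\mu,\mu\rangle=\tfrac12\|B_u^*\mu\|^2+\tfrac12\sum_i\|c_i(u)\|^2\mu_i^2,
\]
so $G_u$ is positive definite, uniformly for small $u$. Writing down the
optimality conditions of the successive projections, we see that
$\Pi_uz=z-B_u^*\mu$, where $\mu$ is the unique solution of
\begin{equation}\label{eq:lcp}
\mu\ge0,\qquad G_u\mu-B_uz\ge0,\qquad\langle\mu,G_u\mu-B_uz\rangle=0.
\end{equation}
Write $a:=a(0)$, so that $\Lambda=\{\mu\ge0\mid B_0^*\mu=a\}$.

For $\xi\in\mathbb R^{I_0}$, let $\mu(\xi)$ be the solution of
VI($G_0(\cdot)+\xi$,\,$\Lambda$) and put $b(\xi):=G_0\mu(\xi)+\xi$. By strong
monotonicity, both depend on $\xi$ in a Lipschitz way. The point $\mu(\xi)$
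minimizes $\langle b(\xi),\cdot\rangle$ over $\Lambda$. By linear programming
duality in the span of the vectors $c_i(0)$, the set
\[
Z(\xi):=\{z\in\HH\mid B_0z\le b(\xi),\
\langle a,z\rangle\ge\langle b(\xi),\mu(\xi)\rangle\}
\]
is nonempty. Since $\langle a,z\rangle=\langle\mu(\xi),B_0z\rangle$, we have
$z\in Z(\xi)$ if and only if $b(\xi)-B_0z$ is nonnegative and orthogonal to
$\mu(\xi)$.

We claim that $Y=Z(0)-a$; in particular, $Y\ne\emptyset$. If $z\in Z(0)$, then
$\mu(0)$ solves \eqref{eq:lcp} with $u=0$, so $\Pi_0z=z-a$. Conversely, let
$\Pi_0z=z-a$. Then the solution $\mu$ of \eqref{eq:lcp} with $u=0$ lies in
$\Lambda$, and for all $\mu'\in\Lambda$,
\[
\langle G_0\mu,\mu'-\mu\rangle=\langle G_0\mu-B_0z,\mu'-\mu\rangle\ge0.
\]
Hence $\mu=\mu(0)$ and $z\in Z(0)$, which proves the claim.

Now let $y\in Y$, $z:=y+a$ and
\[
\xi:=(G_u-G_0)\mu(0)-(B_u-B_0)z=O(\|u\|).
\]
The point $z\in Z(0)$ violates the inequalities defining $Z(\xi)$ by $O(\|u\|)$.
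By Lemma~\ref{lem:hoffman}, there is $\tilde z\in Z(\xi)$ with
$\tilde z-z=O(\|u\|)$. By the choice of $\xi$, we have
$G_u\mu(\xi)-B_u\tilde z=b(\xi)-B_0\tilde z+\zeta$, where
\[
\zeta:=(G_u-G_0)(\mu(\xi)-\mu(0))-(B_u-B_0)(\tilde z-z)=O(\|u\|^2).
\]
Thus $\mu(\xi)$ solves \eqref{eq:lcp} with $B_u\tilde z+\zeta$ in place of
$B_uz$. By uniform positive definiteness, it differs by $O(\|u\|^2)$ from the
solution which corresponds to $B_u\tilde z$. For $\tilde y:=\tilde z-a(u)$ we
obtain $\tilde y-y=O(\|u\|)$ and
\[
W_u\tilde y-\tilde y=\Pi_u\tilde z-\tilde z+a(u)=a(u)-B_u^*\mu(\xi)+O(\|u\|^2).
\]
Since $\mu(\xi)\in\Lambda$, statement (ii) follows from \eqref{eq:lagr}.

(iii) We use Robinson's argument \cite{Rob}. The vector $y-W_0y$ lies in the span
of the $c_i(0)$ and depends only on the component of $y$ in this span. The span
is a union of finitely many polyhedra on each of which $\id-W_0$ is affine. On a
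polyhedron which meets $Y$, Lemma~\ref{lem:hoffman} bounds $d(y,Y)$ by a multiple
of $\|y-W_0y\|$. On any other, $\|y-W_0y\|$ is bounded away from $0$, because an
affine image of a polyhedron is closed. Hence there is $K'$ such that
$d(y,Y)\le K'\|y-W_0y\|$ for $\|y\|\le\bar R$.

Let $v:=P_Yy$. We add the inequalities of firm nonexpansivity for the factors of
$\Pi_0$, along the paths starting at $y+a$ and $v+a$. By the Cauchy--Schwarz
inequality, this gives
\[
\|W_0y-v\|^2\le\|y-v\|^2-\tfrac1m\|y-W_0y\|^2,
\]
and (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:smooth}]
Define $\bar y^0:=0$ and $\bar y^{k+1}:=W_{0,k+1}\bar y^k$. By
Lemma~\ref{lem:W}(i), a given point of $Y$ is fixed by $W_{0,t}$ for all large
$t$. As these operators are nonexpansive, $R_1:=\sup_k\|\bar y^k\|$ is finite.
Apply Lemma~\ref{lem:W} with $\bar R:=R_1+3$. For $k\ge K$ we have
$\bar y^{k+1}=W_0\bar y^k$, so $d(\bar y^k,Y)=O(\theta^k)$. Put
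\[
\rho:=1-\frac{\alpha\lambda}{4}>q,\qquad c:=\frac1{1-\rho},\qquad
D:=\frac{4K}{\rho(1-\theta)},\qquad\eta_j:=\frac{\rho^j}{N^2}.
\]
Let $N\ge\max\{K,c,D,1/r\}$ be so large that
\begin{equation}\label{eq:N}
d(\bar y^N,Y)<D\eta_1,\qquad\theta^N\le\rho/2,\qquad2(D+K+Kc)\le N(\rho-q).
\end{equation}
We prove by induction that, for $u^0$ close to $0$ and all $j\ge1$,
\begin{equation}\label{eq:ind}
\|u^j\|\le\eta_j,\qquad d(y^{jN},Y)\le D\eta_j.
\end{equation}

Each map $(u,z)\mapsto P_{H_i(u)}z$ is continuous at the points $(0,z)$. Indeed,
if $c_i(0)\ne0$, this follows from the formula for the projection. If
$c_i(0)=0$, then $f_i(0)<0$ and the projection is locally the identity.
Therefore $y^N\to\bar y^N$ as $u^0\to0$. For $u^0$ close to $0$, we obtain
\eqref{eq:ind} with $j=1$, as well as $\|y^N\|\le R_1+1$.

Assume that \eqref{eq:ind} holds up to $j$, and write $u:=u^j$. By \eqref{eq:y},
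\[
\|y^{jN}\|\le\|y^N\|+N\sum_{i=2}^j\eta_i\le R_1+2.
\]
Hence $\|P_Yy^{jN}\|\le\bar R$. Lemma~\ref{lem:W}(ii), applied to $P_Yy^{jN}$,
provides $\tilde y$ with $\|y^{jN}-\tilde y\|\le(D+K)\eta_j$. For
$jN\le k<(j+1)N$ we have $(k+1)\|u\|\le(j+1)\rho^j/N\le c/N$. As long as
$\|y^k\|\le\bar R$, Lemma~\ref{lem:W} and the nonexpansivity of $W_u$ give
\begin{align}
\|y^{k+1}-\tilde y\|&\le\|y^k-\tilde y\|+(q+2Kc/N)\eta_j,\label{eq:drift}\\
d(y^{k+1},Y)&\le\theta\,d(y^k,Y)+2K\eta_j.\label{eq:dist}
\end{align}
By \eqref{eq:drift} and \eqref{eq:N},
\[
\|y^{k+1}-y^{jN}\|\le\bigl(2(D+K)+Nq+2Kc\bigr)\eta_j\le N\rho\eta_j\le1.
\]
So the bound $\|y^k\|\le\bar R$ persists throughout the block, and
$\|u^{j+1}\|\le\eta_{j+1}$ by \eqref{eq:y}. Finally, \eqref{eq:dist} yields
\[
d(y^{(j+1)N},Y)\le\Bigl(\theta^ND+\frac{2K}{1-\theta}\Bigr)\eta_j\le D\eta_{j+1}.
\]
This proves \eqref{eq:ind} and the theorem.
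\end{proof}

\section{Methods without parameters}\label{sec:free}

We now remove the unknown parameters, and the need for a good starting point in
Theorem~\ref{th:smooth}. Let $\{\hat x^k\}$ be the sequence of
Theorem~\ref{th:GRZ}. We consider two families of procedures $\mathcal P_p(n)$,
indexed by positive integers $p$ and $n$.
\begin{enumerate}[(a)]
\item $\mathcal P_p(n)$ is the output of the method of Theorem~\ref{th:poly}
with $M=p+1$.
\item The index $p$ enumerates all triples $(l,N,k)$ of positive integers, and
$\mathcal P_p(n)$ is the point $u^n$ of \eqref{eq:inner}--\eqref{eq:outer} with
$\lambda=1/l$ and $u^0=\hat x^k$. The point $\hat x^k$ is recomputed in each run.
\end{enumerate}
An \emph{evaluation} means one call to $F$, to $T$, or to a pair
$(f_i,\nabla f_i)$. In both families, $\mathcal P_p(n)$ takes at most $C_pn$
evaluations, where $C_p$ is known.

The combined method works in rounds $t=1,2,\dots$. Round $t$ produces the points
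\[
\mathcal P_p(n_{p,t}),\qquad n_{p,t}:=\bigl\lfloor2^t/(p^2C_p)\bigr\rfloor,
\]
for those $p\le t$ with $n_{p,t}\ge1$, and then the point $\hat x^t$. Its result
$v^t$ is obtained by applying $\sel_{\pi_t}$ to this list, where
\[
\pi_t:=\min\bigl\{t,\ \|\hat x^t-T\hat x^t\|^{-1/2}\bigr\},\qquad0^{-1/2}:=\infty.
\]
Let $z^k$ be the result of the last round completed within $k$ evaluations, with
$z^k:=x^0$ if there is none. The method uses no constants of the problem. The
number of vectors and scalars which it stores is bounded by an absolute constant.

\begin{theorem}\label{th:main}
Let $T$ be a boundedly regular cutter with $\fix T=C$. Then $\{z^k\}$ converges
in norm to the solution $x^*$ of VI($F$,$C$), for every starting point. Suppose,
in addition, that $T$ is boundedly linearly regular and that either
\begin{enumerate}[(a)]
\item $C$ is polyhedral and family (a) is used, or
\item $C$ is as in Section~\ref{sec:smooth} and family (b) is used.
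\end{enumerate}
Then there are $c>0$ and $\varrho\in(0,1)$ such that
\[
\|z^k-x^*\|\le c\varrho^k\quad\text{for all }k\ge0.
\]
\end{theorem}

\begin{proof}
In round $t$ we form $\psi$ and $\Delta$ with the weight $\pi_t$. By
Theorem~\ref{th:GRZ}, $\hat x^t\to x^*$. Hence $\pi_t\to\infty$ and
$\Delta(\hat x^t)\to0$. As $\hat x^t$ comes last in the list,
$v^t\preceq\hat x^t$. By Lemma~\ref{lem:sel}(i), for large $t$ we have
$\|v^t-x^*\|\le R$ and
\[
\psi(v^t)+\frac\alpha4\|v^t-\hat x^t\|^2\le\Delta(\hat x^t).
\]
Thus $\pi_t\|v^t-Tv^t\|$ is bounded, and bounded regularity gives
$d(v^t,C)\to0$. By \eqref{eq:psi}, $\liminf_t\psi(v^t)\ge0$. Consequently,
$v^t-\hat x^t\to0$, which proves the first assertion.

Under the additional assumptions, there are $p$ and $\rho<1$ such that
$\|\mathcal P_p(n)-x^*\|\le\rho^n$ for all large $n$. In case (a) this is
Theorem~\ref{th:poly}. In case (b) we choose $l$, then $N$ and then $k$ by
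Theorems~\ref{th:smooth} and \ref{th:GRZ}. The list in round $t$ has at most
$t+1$ members, and $\kappa\|g\|\le\pi_t\le t$ for large $t$. By
Lemma~\ref{lem:sel}(ii), there is $c'>0$ such that, for all large $t$,
\[
\|v^t-x^*\|^2\le\frac4\alpha\,\Gamma^{t+1}
\Bigl(\|g\|+t+\frac{L^2}{\alpha}\Bigr)\rho^{n_{p,t}}\le\exp(-c'2^t).
\]
Round $t$ takes at most $2^t\sum_pp^{-2}+O(t)=O(2^t)$ evaluations. If $t$ is the
last round completed within $k$ evaluations, then $k=O(2^t)$. The linear rate
follows.
\end{proof}

\begin{example}[Projection operators]
Let $C$ be the intersection of half-spaces $C_1,\dots,C_m$. The simultaneous
operator $\frac1m\sum_iP_{C_i}$ and the composition operator
$\frac12(\id+P_{C_m}\cdots P_{C_1})$ are boundedly linearly regular cutters
\cite{CRZ}. By Lemma~\ref{lem:hoffman}, so is the projection onto the remotest,
or the most violated, half-space, which is discontinuous in general. These are
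the three kinds of operators compared in \cite[Section 5]{GRZ}, taken over the
full block. Theorem~\ref{th:main}(a) gives a linear rate for each of them.
\end{example}

\begin{example}[Hierarchical problems]
Let $U\colon\mathbb R^d\to\mathbb R^d$ be nonexpansive with a fixed point and let
$T:=(\id+U)/2$. If $U$ is piecewise affine, then $\fix T$ is polyhedral and $T$
is boundedly linearly regular \cite{Rob}. This covers the Douglas--Rachford
operators of linear and convex quadratic programs. The same two properties hold
for the forward--backward operator of $\ell_1$-regularized logistic regression
\cite{ZSo}, although this operator is not piecewise affine. Thus
Theorem~\ref{th:main}(a) solves any strongly monotone, Lipschitz continuous VI
over such a fixed point set at a linear rate, by calling only $F$ and $U$.
\end{example}

\begin{example}[Subgradient projection]
In case (b) one may take for $T$ a subgradient projection relative to
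$f:=\max_if_i$, as Fukushima does. Indeed, if $f(x)>0$, then convexity along the
segment from $x$ to $\bar z$ gives $d(x,C)\le f(x)\|x-\bar z\|/|f(\bar z)|$.
Moreover, $f(x)=\|g_f(x)\|\,\|x-Tx\|$, where the subgradient $g_f(x)$ is bounded
on bounded sets. Hence $T$ is boundedly linearly regular.
\end{example}

\begin{remark}
Our results assume exact arithmetic, and the magnification in \eqref{eq:V}
amplifies any error in the evaluation of $T$. We have not optimized the powers
of $M$ and make no claim about practical performance. In case (b) the method
uses the individual functions $f_i$; we do not claim a linear rate for a curved
set which is accessible only through a cutter.
\end{remark}

\end{document}
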